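\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Quantum Jamming with Soft Walls:\\ Crossover Scale and Loss of the Uniform Gap in the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ground state of the quantum spherical perceptron at zero margin, with soft walls $v(h)=\lambda|h|^k\theta(-h)$. The dimension tends to infinity, $\lambda$ is large, and the constraint density $\alpha$ lies in a fixed neighborhood of the jamming value $2$. We prove that for $\alpha\le2$ the energy per degree of freedom is of order $(2-\alpha+\ell)^{-2}$, where $\ell=\lambda^{-1/(k+2)}$ for $k>1$ and $\ell=\lambda^{-1/3}(\ln\lambda)^{1/6}$ for $k=1$. For linear walls, the hard-wall regime therefore ends earlier than Artiaco, Balducci, Parisi and Scardicchio conjectured. For the same walls we prove that softening leaves a sharp threshold, in addition to the expected crossover. Up to $\alpha=2+\lambda^{-C}$ the spectral gap is bounded below with high probability, uniformly in the dimension. Beyond $\alpha=2+\lambda^{-c}$, the probability of a gap smaller than $\varepsilon$ is at least a constant times $\varepsilon$, for every small fixed $\varepsilon$. The proofs use no replicas.
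\end{abstract}

\maketitle

\textit{Introduction.---}The spherical perceptron is a basic model both of learning \cite{cover,gardner} and of jamming \cite{fp}. Artiaco, Balducci, Parisi and Scardicchio \cite{abps} gave it a quantum dynamics with hard walls and solved its replica-symmetric equations numerically. They found a gapped ground state whose energy diverges like $(2-\alpha)^{-2}$ as the density of constraints $\alpha$ approaches $2$.

Real glasses have soft interactions, so it matters how far these findings extend. Ref.~\cite{abps} closes with a prediction for walls of finite slope $v'$. The transition should become a crossover, and hard-wall behavior should persist as long as $2-\alpha$ exceeds a constant times $|v'|^{-1/3}$.

Soft walls have been treated semiclassically in Ref.~\cite{fmps}. The closest work at finite $\hbar$ is by Ikeda \cite{ikeda}, who replaced the inequality constraints by equalities, which makes the potential quadratic. In that model the gap survives at jamming and closes at a condensation transition, which a random field removes. For classical linear walls, Franz, Sclocchi and Urbani found that replica symmetry breaks when the contacts become isostatic \cite{fsu1}, and that unjamming carries logarithmic corrections \cite{fsu2}. Both observations guide our proofs. Replica theory predicts gapless phases in other quantum glasses \cite{gapless}. Rigorous results are available for quantum Sherrington--Kirkpatrick and random energy models \cite{rigorous}, but we know of none for the quantum perceptron with soft walls.

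Here we determine the crossover scale up to constants, and find that the predicted one is too small by a power of a logarithm. We then show that the gapped state of the linear model continues through $\alpha=2$, and that it ends at a distance from jamming lying between two powers of $\hbar$. Past this window we prove a linear lower bound on the probability of a small gap.

\textit{Model.---}A particle $X$ moves on the sphere $|X|^2=N$ in $\R^N$. There are $M=\lfloor\alpha N\rfloor$ independent standard Gaussian vectors $\xi^\mu$. We set $a_\mu=\xi^\mu/\sqrt N$ and $h_\mu(X)=a_\mu\cdot X$, so the margin is zero, as in Ref.~\cite{abps}. With $h_\pm=\max(\pm h,0)$, the Hamiltonian is
\begin{equation}
H=T+V,\qquad V=\lambda\sum_{\mu=1}^M(h_\mu)_-^k ,
\end{equation}
where $k\ge1$ and $-2T$ is the Laplacian of the sphere. We use units $\hbar=m=1$. For linear walls ($k=1$), $\lambda$ then stands for $m|v'|/\hbar^2$.

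Let $E_0<E_1$ be the two lowest eigenvalues. We write $u=E_0/N$ and $\Delta=E_1-E_0$. Brackets denote ground-state averages, $\bar X=\av X$, and $q=|\bar X|^2/N$. The symbols $\P$ and $\E$ refer to the disorder. ``With high probability'' (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

\textit{Methods.---}Complete proofs are in the Supplementary Material. We bound $u$ from above with a product trial state. We bound it from below by subtracting a nearly balanced set of contact forces, which reduces the problem to one-dimensional wells. The gap is shown to be open by comparison with a convex problem in $\R^N$.

The bound on small gaps is proved by contradiction. Suppose that $\P(\Delta\le\varepsilon)$ is much smaller than $\varepsilon/\lambda$. Then a wall can usually be rotated into an independent copy without meeting a level crossing. This forces the cavity fields
\begin{equation}
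b_\mu=\av{h_\mu}-\chi\,\av{\mathbf 1_{h_\mu<0}}
\label{cav}
\end{equation}
to be nearly Gaussian, where $\chi/\lambda$ is the static susceptibility. Gaussian fields are the usual outcome of the cavity method \cite{cavity}; here they follow from the statistics of the gap alone, without convexity. Above jamming, they imply that the particle rests on extensively more than $N$ walls. A counting argument shows that random walls admit no such hyperstatic equilibrium.

\textit{Results.---}In the three theorems, $c,C,\delta_0,\lambda_0$ are positive constants depending only on $k$. Define
\begin{equation}
\ell=\begin{cases}\lambda^{-1/3}(\ln\lambda)^{1/6},&k=1,\\ \lambda^{-1/(k+2)},&k>1.\end{cases}
\end{equation}

\begin{theorem}
Let $k\ge1$, $\lambda\ge\lambda_0$ and $2-\delta_0\le\alpha\le2$. Then w.h.p.
\begin{equation}
\frac{c}{(2-\alpha+\ell)^2}\le u\le\frac{C}{(2-\alpha+\ell)^2}.
\end{equation}
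For hard walls and $2-\delta_0\le\alpha<2$, the same holds with $\ell=0$.
\end{theorem}

For $k>1$ this is the scale given by the dimensional argument of Ref.~\cite{abps}. For $k=1$ it is not. At $2-\alpha=B\lambda^{-1/3}$, with any fixed $B$,
\begin{equation}
\frac{u_{\rm soft}}{u_{\rm hard}}\le\frac{CB^2}{(\ln\lambda)^{1/3}}\longrightarrow0\qquad(\lambda\to\infty).
\end{equation}
The logarithm has a simple interpretation. Contact forces have typical size $(2-\alpha)^{-3}$ and a Gaussian tail, while a linear wall yields under any force above $\lambda$. The cage widens appreciably once a fraction of order $2-\alpha$ of the walls has yielded. The crossover is therefore set by the tail of the force distribution.

The divergence at $\alpha=2$ is thus removed. The gap also stays open there.

\begin{theorem}
Let $k=1$, $\lambda\ge\lambda_0$ and $2-\delta_0\le\alpha\le2+\lambda^{-C}$. Then w.h.p.\ $\Delta\ge\lambda^{-C}$.
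\end{theorem}

Our main result shows that this cannot be extended much further.

\begin{theorem}
Let $k=1$ and $2+\lambda^{-c}\le\alpha\le2+\delta_0$. Then for every $\varepsilon\in(0,\lambda]$,
\begin{equation}
\liminf_{N\to\infty}\P(\Delta\le\varepsilon)\ge(\alpha-2)^{32}\,\frac{\varepsilon}{\lambda}.
\label{linear}
\end{equation}
\end{theorem}

The exponent $32$ is not optimized. To compare the two regimes, consider the density of the first excitation at zero energy,
\begin{equation}
\nu(\alpha)=\liminf_{\varepsilon\to0}\,\liminf_{N\to\infty}\,\frac{\lambda}{\varepsilon}\,\P(\Delta\le\varepsilon).
\end{equation}
It vanishes identically in the range of Theorem 2. It is positive, possibly infinite, in the range of Theorem 3. Hence the threshold $\alpha_*=\inf\{\alpha\ge2-\delta_0:\nu(\alpha)>0\}$ satisfies, for large $\lambda$,
\begin{equation}
\lambda^{-C}\le\alpha_*-2\le\lambda^{-c}.
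\label{window}
\end{equation}
It merges with the jamming point as the walls become hard. Since $\lambda\propto\hbar^{-2}$, the shift lies between two powers of $\hbar$. In the quadratic model of Ref.~\cite{ikeda} the shift is instead exponentially small in $1/\hbar$.

\textit{Conclusions.---}For linear walls, the hard-wall picture of quantum jamming has two limits. The energy law holds down to $2-\alpha\sim\lambda^{-1/3}(\ln\lambda)^{1/6}$ and no further. The uniform gap survives jamming, but is lost within the window (\ref{window}).

A nonvanishing density of low-lying levels is the basic assumption of the two-level theory of glasses \cite{tls}. Equation (\ref{linear}) derives a statement of this type from a microscopic Hamiltonian. It is a bound per sample, however, and does not give an extensive specific heat. We have not shown that the gap vanishes in a typical sample, that $\nu>0$ immediately above $\alpha_*$, or that the energy is singular there. We expect $\alpha_*-2$ to be $\lambda^{-1/3}$ up to logarithms, but only (\ref{window}) is proved.

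\onecolumngrid
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Put $\delta=\alpha-2$. We always assume $|\delta|\le\delta_0$, with $\delta_0$ small and $\lambda$ large. Constants $c,C$ depend only on $k$. Constants $K$ may also depend on $\alpha,\lambda,\varepsilon$, but never on $N$. All of them may change from line to line, and $o(1)$ refers to $N\to\infty$. Let $A$ be the matrix with rows $a_\mu$. By the standard estimates for Gaussian matrices, w.h.p.
\begin{equation}
\tfrac13|x|\le|Ax|\le3|x|\quad\text{for all }x,\qquad |a_\mu|\ge\tfrac12\quad\text{for all }\mu .
\label{good}
\end{equation}
For a standard Gaussian $z$, set $Q(\gamma)=\P(z>\gamma)$ and $\Theta(\gamma)=\E(z-\gamma)_+$. Then $\gamma\Theta(\gamma)/Q(\gamma)\to1$ as $\gamma\to\infty$.

\subsection{Classical configurations and forces}

We use Gordon's inequality and its convex converse \cite{cgmt}, a method applied to the classical perceptron in Ref.~\cite{stojnic}. Let the matrix $G$ and the vectors $\mathbf z,\mathbf g$ have independent standard Gaussian entries. For $x,w$ ranging over compact sets and $\varphi$ continuous, put
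\[
U=\min_x\max_w\,[w\cdot Gx+\varphi(x,w)],\qquad U'=\min_x\max_w\,[\,|x|\,\mathbf z\cdot w+|w|\,\mathbf g\cdot x+\varphi(x,w)].
\]
Then $\P(U<t)\le2\P(U'\le t)$. If both sets are convex and $\varphi$ is convex--concave, then also $\P(U>t)\le2\P(U'\ge t)$.

Let $\phi$ be a continuous function of at most linear growth, applied entrywise to $\mathbf z\in\R^M$. Put $D(\phi)=\sqrt{\alpha\E\phi(z)^2}-\alpha\E z\phi(z)$.

\begin{lemma}\label{gordon}
Let $\mathcal C\subset\R^M$ be deterministic, compact and convex. Each of the following holds w.h.p.

(a) If $\phi$ takes values in $[t_0,t_1]$, then $\min_{f\in[t_0,t_1]^M}f\cdot AX\le N(D(\phi)+o(1))$ for all $X$ on the sphere.

(b) If $\phi(\mathbf z)\in\mathcal C$ w.h.p., then some $f\in\mathcal C$ has $|A^Tf|\le\sqrt N(D(\phi)_++o(1))$.

(c) If $\mathbf z+\phi(\mathbf z)\in\mathcal C$ w.h.p.\ and $\alpha\E\phi^2<1$, then $AX\in\mathcal C$ for some $|X|\le\sqrt N$.
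\end{lemma}

\begin{proof}
(a) For $\min_X\max_f(-f\cdot AX)$, the comparison value is at least $\mathbf z\cdot\phi(\mathbf z)-|\phi(\mathbf z)||\mathbf g|=-ND(\phi)+o(N)$.

(b) For $\min_{f\in\mathcal C}\max_{|X|\le\sqrt N}f\cdot AX$, it has the law of $\min_{f\in\mathcal C}(|f||\mathbf g|-\mathbf z\cdot f)_+$. Take $f=\phi(\mathbf z)$.

(c) Write ${\rm dist}(AX,\mathcal C)=\max_{|w|\le1}[w\cdot AX-\max_{y\in\mathcal C}w\cdot y]$ and minimize over the ball. Taking $X=-\sqrt N\mathbf g/|\mathbf g|$ bounds the comparison value by $(|\phi(\mathbf z)|-|\mathbf g|)_+$, which is zero w.h.p.
\end{proof}

Since $\E z(z-\gamma)_+=Q(\gamma)$, we have
\begin{equation}
D\big(\min(z_+,\gamma)\big)\le\sqrt{\alpha/2}-\alpha/2+\alpha e^{-\gamma^2/2}.
\label{Dcap}
\end{equation}

\begin{lemma}\label{classical}
Let $0<s\le\delta_0$. In each case below there is w.h.p.\ a point $X_*$ with $0.999\le|X_*|/\sqrt N\le1$ and the stated property.

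(i) If $\delta=-4s$: $h_\mu(X_*)\ge s$ for all $\mu$.

(ii) If $\delta\le0$: $h_\mu(X_*)\ge-s$ for all $\mu$.

(iii) For any $\delta$: $\sum_\mu(s-h_\mu(X_*))_+\le M(\Theta(\gamma_0)+o(1))$, where $\gamma_0$ is the largest root of $2\gamma\Theta(\gamma)=2s+\delta_+/4$. In particular $\Theta(\gamma_0)\le C(s+\delta_+)/\sqrt{|\ln(s+\delta_+)|}$.
\end{lemma}

\begin{proof}
Take, respectively, $\phi=(s-z)_+$, $\phi=(-s-z)_+$ and $\phi=\min\{(s-z)_+,\gamma_0+s\}$. For small $s$ we have $\E(s-z)_+^2\le\frac12+s$, and the truncation in (iii) lowers this by at least $2\gamma_0\Theta(\gamma_0)$. So $\alpha\E\phi^2<1$ in all three cases. Apply Lemma~\ref{gordon}(c) to the set of vectors $y$ that have the stated property and satisfy $|y|\le3\sqrt N$ and $\sum y_\mu\ge N(\alpha\E\phi-o(1))$. This gives $X_*$.

It remains to bound $|X_*|$ from below. Apply Lemma~\ref{gordon}(a) to $\phi_n=1+n\min(z_+,n)$. By homogeneity,
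\[
\sum_\mu h_\mu(X_*)-n^2\sum_\mu h_\mu(X_*)_-\le\sqrt N\,|X_*|\,(D(\phi_n)+o(1)).
\]
At $\alpha=2$, $D(\phi_n)\to2\E z_+$ as $n\to\infty$. For fixed $n$, the left side divided by $N$ is bounded below by a quantity tending to $2\E z_+$ as $\delta_0\to0$. Choose $n$ large and then $\delta_0$ small.
\end{proof}

\subsection{Ground-state energy: proof of Theorem 1}

We also work on $\R^N$, where $V$ is convex. Put $\rho=|X|$ and $r=\rho/\sqrt N$. After multiplying wavefunctions by $\rho^{(N-1)/2}$, the operator $\mathcal H=-\frac12\nabla^2+V$ becomes
\begin{equation}
-\tfrac12\partial_\rho^2+H_\rho,\qquad H_\rho=r^{-2}(T+c_N)+r^kV,\qquad c_N=\frac{(N-1)(N-3)}{8N}.
\label{polar}
\end{equation}

\emph{Upper bound.} Let $X_*$ be as in Lemma~\ref{classical} and put $y_\mu=h_\mu(X-X_*)$. Take the normalized state $\Psi\propto\prod_\mu\cos(\pi y_\mu/2s)$ on the polytope $\max|y_\mu|<s$, extended by zero. Integration by parts gives
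\[
\int|\nabla\Psi|^2=-\frac12\int\Psi^2\,\nabla^2\ln\Psi=\frac{\pi^2}{8s^2}\sum_\mu|a_\mu|^2\int\frac{\Psi^2}{\cos^2(\pi y_\mu/2s)} .
\]
The marginal of the last integrand in $y_\mu$ is even, and it is log-concave by Pr\'ekopa's theorem. So it decreases in $|y_\mu|$, as does $\cos^2(\pi y_\mu/2s)$. Chebyshev's integral inequality then bounds each integral by $2$. Therefore
\begin{equation}
\tfrac12\int|\nabla\Psi|^2\le\frac{CN}{s^2},\qquad\int V\Psi^2\le\lambda\sum_\mu(s-h_\mu(X_*))_+^k .
\label{trial}
\end{equation}
By (\ref{good}), $|X-X_*|\le3s\sqrt M$ on the support, so $|r-1|\le0.005$ there. Apply the variational principle on each sphere and drop the radial derivative. This gives
\begin{equation}
E_0\le\frac{CN}{s^2}+1.01^k\,\lambda\sum_\mu(s-h_\mu(X_*))_+^k .
\label{upper}
\end{equation}
If $\delta\le-\ell$, case (i) yields $u\le C/\delta^2$; this case also covers hard walls. If $-\ell<\delta\le0$, take $s=\ell$. For $k>1$, case (ii) bounds the last term by $CN\lambda\ell^k=CN\ell^{-2}$. For $k=1$, case (iii) bounds it by $CN\lambda\ell/\sqrt{\ln\lambda}=CN\ell^{-2}$.

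\emph{Lower bound.} Put $d=\delta_-+\ell$.

\begin{lemma}\label{lower}
W.h.p., every state on $\R^N$ in which the mean of $\rho$ is at most $2\sqrt N$ has $\mathcal H$-energy at least $cN/d^2$.
\end{lemma}

\begin{proof}
Removing walls lowers the energy, so we may assume $\delta\le0$. Use Lemma~\ref{gordon}(b) and (\ref{Dcap}) with $\gamma=2\sqrt{\ln(1/d)}$. We obtain $f\in[0,\gamma]^M$ with
\[
|A^Tf|\le Cd\sqrt N,\qquad\sum f_\mu\ge N/2,\qquad\sum f_\mu^2\le2N,
\]
and, if $k>1$, also $\sum f_\mu^{k/(k-1)}\le CN$. By Cauchy--Schwarz, at least $N/32$ of the $f_\mu$ are at least $1/8$.

Let $p=\eta d^{-3}$, with $\eta\le1/4$ a constant to be chosen. We claim that
\begin{equation}
V+p\,f\cdot AX\ge p\sum_\mu f_\mu|h_\mu|-CpdN .
\label{tilt}
\end{equation}
For $k=1$ this holds because $2p\gamma\le4\eta\ell^{-3}\sqrt{\ln\lambda}\le\lambda$. For $k>1$ it follows from
\[
2pf_\mu h_--\lambda h_-^k\le Cp\,(p/\lambda)^{1/(k-1)}f_\mu^{k/(k-1)},\qquad(p/\lambda)^{1/(k-1)}\le\ell .
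\]
The mean of $p\,f\cdot AX$ is at most $CpdN$. By (\ref{good}), $|\nabla\Psi|^2\ge\frac19\sum_\mu|a_\mu\cdot\nabla\Psi|^2$. For each $\mu$ with $f_\mu\ge1/8$, combine the $\mu$th term of this sum with the $\mu$th term of (\ref{tilt}). Along every line parallel to $a_\mu$ they dominate the operator $-c\,\partial_h^2+p|h|/8$, which is at least $cp^{2/3}$ by scaling. The energy is therefore at least
\[
N(cp^{2/3}-Cpd)=Nd^{-2}(c\eta^{2/3}-C\eta).
\]
Take $\eta$ small.
\end{proof}

In (\ref{polar}), test with the ground state of $H$ times a radial bump of unit width at $\rho=\sqrt N$. The energy of this state is $(1+o(1))(E_0+c_N)$. Lemma~\ref{lower} gives $u\ge c/d^2-1$, which suffices because $d$ is small. The hard-wall bound follows by monotonicity in $\lambda$. This proves Theorem 1.

\subsection{Persistence of the gap: proof of Theorem 2}

From now on $k=1$. We use the following consequence of Theorems 4.1 and 6.1 of Brascamp and Lieb \cite{bl}. If a potential on $\R^N$ equals $\omega^2\rho^2/2$ plus a convex function, then its ground state satisfies ${\rm Var}\,U\le\av{|\nabla U|^2}/2\omega$ for all $U$. In particular its gap is at least $\omega$. Put $\mathcal H_\omega=\mathcal H+\omega^2\rho^2/2$.

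\emph{Step 1: choice of $\omega$.} Let $B$ be a large absolute constant, and assume $\delta\le\lambda^{-B^6}$. Dilate the trial state of (\ref{trial}) by a factor $R$. This divides its kinetic energy by $R^2$ and multiplies its potential energy by $R$. If $\delta\le-\ell$, use case (i) of Lemma~\ref{classical} and $R=B$. Otherwise use case (iii), with $s=\lambda^{-B^6}$ and $R=B\ell/s$. In both cases $R\le\lambda^{B^6}$, and the $\mathcal H$-energy is at most $CN/(Bd)^2$.

At $\omega=1/R$ the harmonic term adds at most $2N$. For $B$ large, Lemma~\ref{lower} shows that the ground state of $\mathcal H_{1/R}$ has mean radius larger than $\sqrt N$. At $\omega=\lambda$, a Gaussian trial state bounds the energy by $C\lambda N$, so the mean radius is smaller than $\sqrt N$. By continuity we can fix $\omega\in[1/R,\lambda]$ for which the mean radius equals $\sqrt N$. Let $\mathcal E\le KN$ be the corresponding ground energy.

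\emph{Step 2: the radial potential.} Let $\Phi(\rho)$ be the lowest eigenvalue of $H_\rho+\omega^2\rho^2/2$. We show that
\begin{equation}
\Phi(\rho)\ge\Phi(\sqrt N)-K|\rho-\sqrt N|\qquad\text{for all }\rho>0.
\label{radial}
\end{equation}

First, $\Phi\ge\mathcal E-K$ everywhere. Indeed, if $\Phi(\rho_0)\le\mathcal E$, the term $c_N$ forces $\rho_0^2\ge N/K$. Multiply the ground state of $H_{\rho_0}$ by an even bump of unit width at $\rho_0$. The means of $\rho^{-2}$, $\rho$ and $\rho^2$ differ from their values at $\rho_0$ by factors $1+O(K/N)$. Hence $\mathcal E\le\Phi(\rho_0)+K$.

Second, in the ground state of $\mathcal H_\omega$ the mean of $\Phi(\rho)$ is at most $\mathcal E$, and ${\rm Var}\,\rho\le1/2\omega$. Together with the first point, this gives a radius $\rho_*$ with $|\rho_*-\sqrt N|\le K$ and $\Phi(\rho_*)\le\mathcal E+K$.

Third, $\Phi(\rho)-K\rho^2$ is concave for $\frac12\le r\le2$. There $\Phi$ is an infimum over states with kinetic energy at most $KN$, and the energy of each such state has second $\rho$-derivative at most $K$.

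The third point gives $\Phi(\sqrt N)+\Phi(2\rho_*-\sqrt N)\le2\Phi(\rho_*)+K$. Thus $\Phi(\sqrt N)\le\mathcal E+K$, and $\Phi\ge\Phi(\sqrt N)-K$ everywhere. This proves (\ref{radial}) for $|\rho-\sqrt N|\ge1$. For the remaining $\rho$, use the same concavity between $\sqrt N$ and $\sqrt N\pm1$.

\emph{Step 3: pinning to the sphere.} Add to $\mathcal H_\omega$ the potential $W=\Omega|\rho^2-N|/\sqrt N$, with $\Omega$ large and independent of $N$. The function
\[
W+\frac{\Omega\rho^2}{\sqrt N}=\frac{\Omega}{\sqrt N}\max(N,2\rho^2-N)
\]
is convex. So the gap of $\mathcal H_\omega+W$ is at least $(\omega^2-2\Omega/\sqrt N)^{1/2}=\omega-o(1)$.

With $x=\rho-\sqrt N$ we have $W\ge\Omega|x|$, and $W\to2\Omega|x|$ locally uniformly. The ground energy of $-\frac12\partial_\rho^2+W$ therefore tends to $e_*\Omega^{2/3}$, where $e_*$ is the ground energy of $-\frac12\partial_x^2+2|x|$. By (\ref{radial}), the lowest eigenvalue of $\mathcal H_\omega+W$ is at least
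\[
\Phi(\sqrt N)+e_*(\Omega-K)^{2/3}-o(1).
\]
We may assume $\Delta\le\omega$. The ground state of $-\frac12\partial_x^2+2\Omega|x|$ is even and has variance $C\Omega^{-2/3}$. Cut it off smoothly and symmetrically at $|x|=N^{1/4}$, and multiply it by the span of the first two eigenfunctions of $H$. By min--max, the second eigenvalue of $\mathcal H_\omega+W$ is at most
\[
\Phi(\sqrt N)+\Delta+e_*\Omega^{2/3}+K\Omega^{-2/3}+o(1).
\]
Subtracting gives $\omega\le\Delta+K\Omega^{-1/3}+o(1)$, with $K$ independent of $\Omega$. For $\Omega$ large we get $\Delta\ge1/2R$, which proves Theorem 2.

\subsection{Gaussian cavity fields from rare level crossings}

We return to the sphere. Let $\psi>0$ be the ground state and $\mathcal L=\psi^{-1}(H-E_0)\psi$. Then
\begin{equation}
\av{U\mathcal LU}=\tfrac12\av{|\nabla U|^2}\ge\Delta\,{\rm Var}\,U .
\label{poincare}
\end{equation}
Define
\[
Y=2\lambda\,\mathcal L^{-1}(X-\bar X),\qquad\chi=\frac{\av{X\cdot Y}}N,\qquad\bar h_\mu=a_\mu\cdot\bar X,\qquad f_\mu=\av{\mathbf 1_{h_\mu<0}},
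\]
so that the fields (\ref{cav}) are $b_\mu=\bar h_\mu-\chi f_\mu$. Since $\av{X\cdot\mathcal LX}=(N-1)/2$, Cauchy--Schwarz gives
\begin{equation}
(1-q)^2\le\chi/4\lambda .
\label{cage}
\end{equation}

\begin{lemma}\label{fields}
Fix $\varepsilon\in(0,\lambda]$ and a Lipschitz function $\phi:\R\to[0,1]$. Put $\nu_N=\lambda\,\P(\Delta\le\varepsilon)/\varepsilon$. Then
\[
\E\Big[\frac1M\sum_\mu\phi(b_\mu)-\E_z\phi(\sqrt q\,z)\Big]^2\le C\nu_N+o(1),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: linear response.} Suppose $\Delta\ge\varepsilon/4$. By (\ref{poincare}), $\av{(e\cdot Y)^2}\le K|e|^2$ for every $e\in\R^N$. Equivalently, $|\av{YU}|^2\le K\av{U^2}$ for every scalar function $U$. The potential is Lipschitz in $a_\mu$ in the supremum norm, and is differentiable in $a_\mu$ for almost every $X$. First-order perturbation theory gives
\begin{equation}
J_\mu:=\frac{\partial\bar X}{\partial a_\mu}=\av{\mathbf 1_{h_\mu<0}\,YX^T},\qquad\|J_\mu\|_{\rm HS}^2\le K\av{|X|^2}=KN .
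\label{J}
\end{equation}

\emph{Step 2: the reaction term.} Suppose also that (\ref{good}) holds. With $Z=X\cdot Y/N$ we have $\av{Z^2}\le K$ and
\[
N^{-1}{\rm tr}\,J_\mu-\chi f_\mu={\rm Cov}(\mathbf 1_{h_\mu<0},Z).
\]
Let $w(h)$ equal $1$ for $h\le0$ and $0$ for $h\ge\eta$, and be linear in between. For any choice of signs, $\sum_\mu\pm w(h_\mu)$ has gradient at most $3\sqrt M/\eta$. So (\ref{poincare}) gives $\sum_\mu|{\rm Cov}(w(h_\mu),Z)|\le K\sqrt N/\eta$.

The tangential part of the vector field $\sum_\mu a_\mu w(h_\mu)$ has norm at most $3\sqrt M$. Its divergence on the sphere is
\[
\sum_\mu\Big[w'(h_\mu)\Big(|a_\mu|^2-\frac{h_\mu^2}N\Big)-\frac{N-1}N\,h_\mu w(h_\mu)\Big].
\]
By integration by parts, the mean of this divergence is at most $6\sqrt{2ME_0}\le KN$ in absolute value. Also $\sum|h_\mu|\le CN$. Hence $\sum_\mu\av{\mathbf 1_{0<h_\mu<\eta}}\le K\eta N$. Replacing $w$ by the indicator therefore changes the sum of covariances by at most $KN\sqrt\eta$. With $\eta=N^{-1/3}$ we obtain
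\begin{equation}
\sum_\mu\big|N^{-1}{\rm tr}\,J_\mu-\chi f_\mu\big|\le KN^{5/6}.
\label{onsager}
\end{equation}
The walls are exchangeable. So on the event $\Delta\ge\varepsilon/4$, each single term tends to zero in probability.

\emph{Step 3: resampling two walls.} Let $a_1',a_2'$ be independent copies of $a_1,a_2$. Use the Maurey--Pisier rotation \cite{pisier}
\[
a_j(t)=a_j\cos t+a_j'\sin t,\qquad j=1,2,\quad0\le t\le\pi/2,
\]
and keep the other rows fixed. Primes denote quantities at $t=\pi/2$. For each $t$, the matrix $A(t)$ has the law of $A$. The velocities $\dot a_j(t)$ are independent of $A(t)$ and have covariance $N^{-1}$ times the identity.

By min--max, $\Delta$ is $2\lambda\sqrt N$-Lipschitz in each $a_j$. It is therefore differentiable at almost every $A$, and $\E[\,|\dot\Delta(t)|\mid A(t)]\le4\lambda$. The expected total variation of $\min(\Delta(t),\varepsilon)$ is thus at most $2\pi\lambda\,\P(\Delta\le\varepsilon)$.

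Let $\mathcal G$ be the event that $\Delta(t)>\varepsilon/2$ for all $t$. Outside $\mathcal G$, either $\Delta(0)\le\varepsilon$ or this variation is at least $\varepsilon/2$. So
\[
\P(\mathcal G^c)\le(1+4\pi)\nu_N .
\]
The same independence and (\ref{J}) give
\begin{equation}
\E\,\mathbf 1_{\mathcal G}|\bar X-\bar X'|\le\sum_{j=1,2}\int_0^{\pi/2}\E\,\mathbf 1_{\Delta(t)>\varepsilon/2}\,|J_j(t)\dot a_j(t)|\,dt\le K .
\label{move}
\end{equation}

\emph{Step 4: integration by parts.} Any Gaussian Sobolev vector field $W(a_1)$ satisfies \cite{nualart}
\begin{equation}
\E\big(a_1\cdot W-N^{-1}{\rm div}\,W\big)^2\le N^{-1}\E|W|^2+N^{-2}\E\|\nabla W\|^2_{\rm HS}.
\label{stein}
\end{equation}
Condition on everything except $a_1$; this fixes $\bar X'$. Let $W$ be the nearest-point projection of $\bar X-\bar X'$ onto the ball of radius $N^{1/4}$, multiplied by a cutoff in $\Delta$. The cutoff is $0$ below $\varepsilon/4$, is $1$ above $\varepsilon/2$, and is linear in between. Then $|W|^2\le\sqrt N$ and $\|\nabla W\|_{\rm HS}^2\le KN^{3/2}$. The right side of (\ref{stein}) is at most $K/\sqrt N$.

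On $\mathcal G$, apart from an event of probability $o(1)$ controlled by (\ref{move}), the field $W$ coincides with $\bar X-\bar X'$ near the actual value of $a_1$. There ${\rm div}\,W={\rm tr}\,J_1$. The same argument applies to $a_2$. Using (\ref{onsager}), we conclude that on $\mathcal G$
\[
b_j-a_j\cdot\bar X'\to0\quad(j=1,2),\qquad q-q'\to0
\]
in probability. Given $A'$, the variables $a_1\cdot\bar X'$ and $a_2\cdot\bar X'$ are independent centered Gaussians of variance $q'$. Hence
\[
\E\prod_{j=1,2}\big[\phi(b_j)-\E_z\phi(\sqrt q\,z)\big]\le2\P(\mathcal G^c)+o(1).
\]
Expanding the square in the statement and using exchangeability completes the proof.
\end{proof}

We also need force balance. Put $G=\sum_\mu a_\mu\mathbf 1_{h_\mu<0}$, so that $\av G=A^Tf$ and, on (\ref{good}), $|G|\le C\sqrt N$. A common rotation of all the walls leaves $E_0$ unchanged. By the Hellmann--Feynman formula, the matrix $\av{GX^T}$ is therefore symmetric. It differs from $\av G\bar X^T$ by at most $CN\sqrt{1-q}$ in norm. Apply the antisymmetric part of the latter matrix to $\bar X/N$. This gives
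\begin{equation}
|qA^Tf-\zeta\bar X|\le C\sqrt{N(1-q)},\qquad\zeta=f\cdot A\bar X/N,\quad|\zeta|\le C .
\label{balance}
\end{equation}

\subsection{Absence of hyperstatic equilibria}

The next lemma concerns only the matrix $A$. Its proof uses the sign symmetry of Wendel and Cover \cite{cover}. We write $A_I$ for the rows indexed by $I$. The sets $I$, $I'$ and $I''$ will be the contacts, the open gaps and a few exceptional walls.

\begin{lemma}\label{count}
There is an absolute constant $B$ with the following property. Let $0<\delta\le\delta_0$, $w=\delta^B$ and $n=\lceil(1+\delta/10)N\rceil$. W.h.p.\ there is no partition $I\cup I'\cup I''$ of the walls with $|I|=n$ and $|I''|\le\delta N$, together with $x\in\R^N$, $F\in\R^M$ and $|\zeta|\le1/\delta$, such that
\begin{gather*}
|x|\ge\tfrac12\sqrt N,\qquad|A_Ix|\le w\sqrt N,\qquad|A^TF-\zeta x|\le w\sqrt N,\\
F_\mu\ge\delta^8\ \text{ on }I,\qquad F_\mu=0\ \text{ and }\ a_\mu\cdot x\ge\delta^8\ \text{ on }I'.
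\end{gather*}
\end{lemma}

\begin{proof}
Write $\Lambda=N\delta\ln(1/\delta)$. There are at most $2^Me^{C\Lambda}$ partitions. Fix one, and let $s_1,\dots,s_N$ be the singular values of $A_I$.

The smallest of them tends in probability to $\sqrt{1+\delta/10}-1>2\delta^2$. So $\sum_i(2\delta^2-s_i)_+$ has median zero for large $N$. This sum is a $1$-Lipschitz function of the variables $\xi_i^\mu$. By Gaussian concentration, the probability that more than $\delta N$ of the $s_i$ lie below $\delta^2$ is at most $e^{-\delta^6N^2/2}$. W.h.p.\ this happens for no $I$.

Let $\mathcal B$ be the event that $\|A\|\le3$, that at most $\delta N$ of the $s_i$ lie below $\delta^2$, and that $\min s_i\le2w$. The last condition is necessary for $x$ to exist. An $n\times N$ standard Gaussian matrix has a singular value at most $t$ with probability at most $[e\,t\sqrt n/(n-N+1)]^{n-N+1}$ \cite{cd}. Hence
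\begin{equation}
\P(\mathcal B)\le(Cw/\delta)^{\delta N/10}.
\label{smallball}
\end{equation}

Suppose that $\mathcal B$ holds and that $x,F,\zeta$ exist. Let $\Pi$ project onto the right singular vectors of $A_I$ with $s_i<\delta^2$. Then $|x-\Pi x|\le w\delta^{-2}\sqrt N$. Put $S=(1-\Pi)A_I^T$; its pseudoinverse satisfies $\|S^+\|\le\delta^{-2}$. Applying $1-\Pi$ to $A^TF-\zeta x$ gives
\[
|SF_I+(1-\Pi)A_{I''}^TF_{I''}|\le2w\delta^{-3}\sqrt N .
\]
So the vector $(F_I,A_{I'}x)$ lies within $Cw\delta^{-5}\sqrt N$ of the subspace
\[
\mathcal V=\big(\ker S+{\rm ran}\,S^+A_{I''}^T\big)\oplus{\rm ran}\,A_{I'}\Pi\ \subset\ \R^{I\cup I'},\qquad\dim\mathcal V\le4\delta N .
\]
All entries of $(F_I,A_{I'}x)$ are at least $\delta^8$. For $B\ge14$ it follows that
\begin{equation}
\mathcal V\text{ contains a vector that is positive in all but at most }\delta N\text{ coordinates.}
\label{positive}
\end{equation}

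Now multiply the rows in $I\cup I'$ by independent random signs. This preserves the law of $A$, the event $\mathcal B$ and the projection $\Pi$. It acts on $\mathcal V$ by the same signs. A subspace of dimension at most $4\delta N$, in at most $M$ coordinates, meets at most $\sum_{j\le4\delta N}\binom Mj\le e^{C\Lambda}$ open orthants. There are at most $e^{C\Lambda}$ choices of the exceptional coordinates in (\ref{positive}) and of their signs. So (\ref{positive}) holds for at most $e^{C\Lambda}$ of the $2^{M-|I''|}$ sign patterns.

The probability that $\mathcal B$ and (\ref{positive}) both hold is therefore at most $2^{-M}e^{C\Lambda}\P(\mathcal B)$. Summing over partitions and using (\ref{smallball}) gives $e^{C\Lambda}(C\delta^{B-1})^{\delta N/10}$, with $C$ independent of $B$. This tends to zero for $B$ large.
\end{proof}

\subsection{Small gaps: proof of Theorem 3}

The assumption is $\lambda\ge\delta^{-1/c}$, and we may choose the absolute constant $c$ as small as we need. Suppose that (\ref{linear}) fails for some $\varepsilon$. Then $\nu_N\le\delta^{32}$ along a subsequence.

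Apply Lemma~\ref{fields} to the ramps that fall linearly from $1$ to $0$ on $[t,t+\delta^{10}]$, for $t\in\delta^{10}\mathbb Z$ with $|t|\le1/\delta$. There are at most $3\delta^{-11}$ of them. By Chebyshev's inequality, with probability at least $1-C\delta-o(1)\ge1/2$ all their empirical averages are within $\delta^{10}$ of the Gaussian ones. We work on this event, intersected with the high-probability events used below, and construct a configuration excluded by Lemma~\ref{count}.

\emph{Step 1: the state is localized.} Use Lemma~\ref{gordon}(a) and (\ref{Dcap}) with $\gamma=2\sqrt{\ln(1/\delta)}$. For all $X$ on the sphere,
\[
\gamma\sum_\mu(h_\mu)_-\ge\delta N/6 .
\]
Since $|AX|^2\le9N$, Cauchy--Schwarz shows that every $X$ violates at least $5\delta^3N$ walls. Hence $\sum f_\mu\ge5\delta^3N$, and at least $2\delta^3N$ walls have $f_\mu\ge\delta^3$.

At most $9\delta^4N$ walls have $|\bar h_\mu|>\delta^{-2}$. Since $q\le1$, the two extreme ramps show that at most $C\delta^{10}N$ walls have $|b_\mu|>\delta^{-2}$. So some wall has $\chi\delta^3\le\chi f_\mu=\bar h_\mu-b_\mu\le2\delta^{-2}$. With (\ref{cage}),
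\begin{equation}
\chi\le2\delta^{-5},\qquad1-q\le\delta^{-3}\lambda^{-1/2}.
\label{loc}
\end{equation}
By the choice of $c$, $1-q$ is smaller than any fixed power of $\delta$ needed below. In particular, the empirical distribution function of the $b_\mu$ is uniformly within $C\delta^{10}$ of the standard normal one.

\emph{Step 2: the susceptibility is large.} Use (\ref{upper}) and Lemma~\ref{classical}(iii) with $s=\delta^2$. They give $E_0\le1.02\,\lambda M\Theta(\gamma_0)$. Since $\bar h_\mu\le b_\mu+\chi$, Jensen's inequality yields
\begin{equation}
\frac1M\sum_\mu(-b_\mu-\chi)_+\le\frac1M\sum_\mu\av{(h_\mu)_-}\le1.02\,\Theta(\gamma_0).
\label{jensen}
\end{equation}
Define $\gamma_1$ by $Q(\gamma_1)=\delta/6$. As $\delta\to0$ we have $Q(\gamma_0)/\delta\to1/8$ and $\gamma_1/\gamma_0\to1$, so $\Theta(\gamma_1)/\Theta(\gamma_0)\to4/3$. If $\chi<\gamma_1$, integrating the empirical distribution function over $[-1/\delta,-\gamma_1]$ shows that the left side of (\ref{jensen}) is at least $\Theta(\gamma_1)-C\delta^9$. This contradicts (\ref{jensen}). Therefore $\chi\ge\gamma_1$.

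\emph{Step 3: there are too many contacts.} Let
\[
I_0=\{\mu:-\gamma_1+\delta^2\le b_\mu\le-\delta^2\},\qquad I'=\{\mu:b_\mu\ge\delta^2\}.
\]
Their sizes are
\[
|I_0|=M\Big(\frac12-\frac\delta6+O(\delta^2)\Big)=N\Big(1+\frac\delta6+O(\delta^2)\Big),\qquad|I'|=\frac M2+O(\delta^2N).
\]
Put $\sigma_\mu^2={\rm Var}\,h_\mu$, so that $\sum\sigma_\mu^2\le9N(1-q)$. Chebyshev's inequality gives $\bar h_\mu^2f_\mu\le\sigma_\mu^2$ if $\bar h_\mu\ge0$, and $\bar h_\mu^2(1-f_\mu)\le\sigma_\mu^2$ if $\bar h_\mu<0$.

Let $\mu\in I_0$. If $\bar h_\mu\ge0$, then $\chi f_\mu=\bar h_\mu-b_\mu\ge\delta^2$. If $\bar h_\mu<0$, then $\chi(1-f_\mu)\ge\chi+b_\mu\ge\delta^2$ by Step 2. For $\mu\in I'$ we have $\bar h_\mu\ge b_\mu\ge\delta^2$. With (\ref{loc}), it follows that
\begin{equation}
\sum_{\mu\in I_0}\bar h_\mu^2\le18\,\delta^{-7}N(1-q),\qquad\sum_{\mu\in I'}f_\mu^2\le\sum_{\mu\in I'}f_\mu\le9\,\delta^{-4}N(1-q).
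\label{compl}
\end{equation}
All but $\delta^2N$ walls of $I_0$ therefore have $|\bar h_\mu|\le\delta^2/2$, and hence $f_\mu\ge\delta^7/4$. Choose $I$ to consist of $n$ of these walls. The set $I''$ of walls outside $I\cup I'$ has at most $\delta N$ elements.

Take $x=\bar X$. Set $F_\mu=0$ on $I'$ and $F_\mu=qf_\mu$ elsewhere, and let $\zeta$ be as in (\ref{balance}). By (\ref{balance}), (\ref{loc}) and (\ref{compl}), all the conditions of Lemma~\ref{count} hold once $c$ is small in terms of $B$. Such a configuration thus exists with probability at least $1/2-o(1)$ along the subsequence. This contradicts Lemma~\ref{count} and proves Theorem 3.

\end{document}
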